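# FedCVC as Gradient Averaging: A Short Proof of Its Non-Convex Convergence Rate

Claude

*Autonomous unpublished manuscript*

The main theorem on FedCVC [1, Theorem 3 of the supplement] bounds the average squared gradient norm by $\mathcal O\big(\frac ET+\frac{M\sigma^2}{NS}\big)$. We derive this rate from two short lemmas and the sum of two inequalities. The proof treats each dual variable as a running average of gradients, and it needs no information about the distribution of the silence counters. It also gives the factor $M/N$ with an absolute constant, which the final estimate in [1] does not.

The printed statement in [1] omits the step-size conditions used in its proof, and its $\mathcal O(\cdot)$ absorbs the initial dual error. Read literally it is false, as Section 3.2 shows. We prove the theorem with these items made explicit and with no hypothesis beyond those of the original proof. The separate generalization theorem of [1] is not considered.

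## 1. Preliminaries

### 1.1. Algorithm and Assumptions

The objective is $f=\frac1N\sum_{i=1}^Nf_i$. In round $t$, a set $C^t$ of $M$ clients is drawn uniformly and independently of the past. We write $p=M/N$ and $\chi_i^t=\mathbf 1\{i\in C^t\}$. A bar denotes the average over all $N$ clients.

Starting from $w_i^{t,0}=w_0^t$, with $g_i^{t,k}$ a mini-batch gradient of $f_i$ at $w_i^{t,k}$, FedCVC performs

$$
\begin{aligned}
w_i^{t,k+1}&=w_i^{t,k}-\eta\big(g_i^{t,k}-\lambda_i^t+\alpha(w_i^{t,k}-w_0^t)\big),\qquad 0\le k<K,\\
\lambda_i^{t+1}&=\lambda_i^t+\chi_i^t\,\alpha(1+\beta R_i^t)(w_0^t-w_i^{t,K}),\\
w_0^{t+1}&=w_0^t+\frac{\gamma}{M}\sum_{i\in C^t}(w_i^{t,K}-w_0^t)-\frac1\alpha\bar\lambda^{t+1}.
\end{aligned}\tag{1}
$$

The silence counter $R_i^t\ge0$ may be any function of the earlier selections. The server step appears in [1] with $\gamma=p$ in Eq. (30), and with $\gamma=1$ in the proof of Theorem 4. We allow every $\gamma\in[0,1]$.

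As in [1], we imagine that inactive clients also run the local steps and discard the result. Then $C^t$ is independent of the past and the local runs of round $t$, taken together.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f^*=\inf f>-\infty$.

**Assumption 2.** Mini-batches are independent of one another and of the client selections. Each mini-batch gradient is unbiased, with variance at most $\sigma^2/S$.

The initial values are deterministic ([1] takes $\lambda_i^0=0$), and we set

$$
E=f(w_0^0)-f^*,\qquad H=\frac1N\sum_{i=1}^N\|\nabla f_i(w_0^0)-\lambda_i^0\|^2 .
$$

### 1.2. Conditions on the Hyperparameters

Let $\theta=1-(1-\alpha\eta)^K$ and $P_i^t=(1+\beta R_i^t)\theta$. This is the quantity $P_i^t$ of [1, Eq. (20)]. We require, for some $\rho>0$ and all $i,t$,

$$
0<\alpha\eta\le1,\qquad \frac\rho p\le P_i^t\le1,\qquad \alpha\ge\frac L2+\frac{13L}{2\rho}.\tag{2}
$$

Each condition is already used in [1]:

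- Its convexity steps, Eqs. (31) and (41), need $\alpha\eta\le1$ and $P_i^t+\theta\le1$.
- Its proof of Theorem 3 begins by assuming $\alpha>\frac L2+\frac{13L}{2pP_i^t}$ for all $i,t$. This gives the rest of (2), with $\rho=\inf pP_i^t$.

The threshold printed in that theorem is the case $\rho=\beta$. Since $\rho\le p\le1$, condition (2) implies

$$
\frac L\alpha\le\frac17,\qquad \frac L\alpha\le\frac{2\rho}{13},\qquad \frac{L}{\alpha-L}\le\frac\rho6.\tag{3}
$$

### 1.3. Related Analyses

- **FedCVC** [1] contains the only earlier argument for this theorem that we know. We keep its unrolling of the local steps and its idea of adding the dual tracking error to $f$. Everything we use is derived below.
- **FedDyn** [2] and **A-FedPD** [3] are the closest earlier algorithms. Sun and Tao [4] revisit the analysis of A-FedPD, whose dual update differs from (1).
- **SAG** [5] descends along the mean of a table of stale gradients, which is how we read (1). A short recent analysis of SAG appears in [6].
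- **PAGE** [7] and **EF21** [8] pair a descent inequality that retains the squared step with a recursion for the gradient error. Our final step follows this pattern.
- **Momentum analyses** split a running average into signal and noise [9], and gain a factor $1/N$ by averaging over clients [10].
- **Virtual iterates** that absorb an error term are used in [11, 12].

## 2. Proofs

We rewrite the updates as averages, bound the noise and the local drift, and then prove the theorem.

For a family $u=(u_i)$ of random vectors, let $[\![u]\!]=\big(\frac1N\sum_i\mathbb E\|u_i\|^2\big)^{1/2}$. A single vector is treated as a constant family. This is an $L^2$ norm, and by induction Assumptions 1 and 2 make it finite for every quantity below. Put

$$
s=\sigma/\sqrt S,\qquad \delta=s\max\{p,\,N^{-1/2}\}.
$$

### 2.1. Virtual Compensation as Averaging

Unrolling the first line of (1) gives

$$
\alpha(w_0^t-w_i^{t,k})=\sum_{j<k}\alpha\eta(1-\alpha\eta)^{k-1-j}\,(g_i^{t,j}-\lambda_i^t).\tag{4}
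$$

The weights are nonnegative and sum to $1-(1-\alpha\eta)^k\le1$. For $k=K$, write them as $\theta\omega_j$, so that $\sum_j\omega_j=1$. With $g_i^t=\sum_j\omega_jg_i^{t,j}$ and $a_i^t=\chi_i^tP_i^t\in[0,1]$, the other two updates become

$$
\lambda_i^{t+1}=\lambda_i^t+a_i^t(g_i^t-\lambda_i^t),\qquad
\alpha(w_0^t-w_0^{t+1})=\bar\lambda^{t+1}+\frac{\gamma\theta}{M}\sum_{i\in C^t}(g_i^t-\lambda_i^t).\tag{5}
$$

### 2.2. Mini-Batch Noise

Let $\xi_i^t=\sum_j\omega_j\big(g_i^{t,j}-\nabla f_i(w_i^{t,j})\big)$ be the noise in $g_i^t$. We record its effect on the two updates in (5) by two sequences, both started at zero:

$$
\nu_i^{t+1}=\nu_i^t+a_i^t(\xi_i^t-\nu_i^t),\qquad
z_i^{t+1}=(1-p)z_i^t+\chi_i^t(\xi_i^t-\nu_i^t).\tag{6}
$$

**Lemma 1.** *For every $t$, we have $[\![\nu^t]\!]\le s$, $[\![\bar\nu^t]\!]\le\delta$ and $[\![\bar z^t]\!]\le2\delta$.*

*Proof.* Condition on the whole sequence of selections. The $\xi_i^t$, ordered by $(t,i)$, are then martingale differences with second moments at most $s^2$, so they are pairwise orthogonal. Both $\nu_i^t$ and $z_i^t$ are fixed linear combinations of $\xi_i^0,\dots,\xi_i^{t-1}$. For $\nu_i^t$, the coefficients are nonnegative and sum to at most one. Hence $\mathbb E\|\nu_i^t\|^2\le s^2$, and $u=\xi_i^t-\nu_i^t$ satisfies $\mathbb E\|u\|^2\le2s^2$.

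Now remove the conditioning. Since $\chi_i^t$ is independent of $(z_i^t,u)$,

$$
\mathbb E\|z_i^{t+1}\|^2=\mathbb E\big[(1-p)^2\|z_i^t\|^2+2p(1-p)\langle z_i^t,u\rangle+p\|u\|^2\big]
\overset{(a)}\le(1-p)\,\mathbb E\|z_i^t\|^2+4ps^2,
$$

where (a) uses $2\langle z,u\rangle\le\|z\|^2+\|u\|^2$. By induction, $\mathbb E\|z_i^t\|^2\le4s^2$.

The sequences of different clients are orthogonal, so averaging over clients divides both second-moment bounds by $N$. Finally, $s/\sqrt N\le\delta$. □

### 2.3. Optimization

We now take this noise out of the model and the dual variables. Define the virtual model, the tracking error and the local drift by

$$
y^t=w_0^t+\frac{\gamma\theta}{\alpha p}\bar z^t,\qquad
e_i^t=\lambda_i^t-\nu_i^t-\nabla f_i(y^t),\qquad
b_i^t=\sum_j\omega_j\nabla f_i(w_i^{t,j})-\nabla f_i(y^t).
$$

Let $A_t=[\![e^t]\!]$ and $B_t=[\![b^t]\!]$. The definitions and Lemma 1 give

$$
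g_i^t-\lambda_i^t=(b_i^t-e_i^t)+(\xi_i^t-\nu_i^t),\qquad \alpha[\![y^t-w_0^t]\!]\le\frac{2\delta}{p}.\tag{7}
$$

**Lemma 2.** *For every $t$, we have $B_t\le\frac{\rho}{6p}(A_t+4\delta)$.*

*Proof.* Let $W=\max_{k<K}[\![w^{t,k}-y^t]\!]$, so that $B_t\le LW$. From

$$
g_i^{t,j}-\lambda_i^t=\big(g_i^{t,j}-\nabla f_i(w_i^{t,j})\big)+\big(\nabla f_i(w_i^{t,j})-\nabla f_i(y^t)\big)-e_i^t-\nu_i^t
$$

we get $[\![g^{t,j}-\lambda^t]\!]\le LW+A_t+2s$. By (4), (7) and $s\le\delta/p$,

$$
\alpha W\le LW+A_t+4\delta/p.
$$

Thus $LW\le\frac{L}{\alpha-L}(A_t+4\delta/p)$, and the claim follows from (3) and $p\le 1$. □

**Theorem 1.** *Under Assumptions 1 and 2 and condition (2), for all $K,T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_0^t)\|^2
\le\frac{3\alpha E+20H/\rho}{T}+104\max\Big\{\frac{M^2}{N^2},\frac1N\Big\}\frac{\sigma^2}{S}.\tag{8}
$$

*In particular, the last term is at most $104\,M\sigma^2/(NS)$.*

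*Proof.* Let $d^t=\alpha(y^t-y^{t+1})$, $D_t=[\![d^t]\!]$ and $G_t=[\![\nabla f(y^t)]\!]$.

*Tracking.* By (5)–(7),

$$
h_i^t:=\lambda_i^{t+1}-\nu_i^{t+1}-\nabla f_i(y^t)=(1-a_i^t)e_i^t+a_i^tb_i^t.
$$

Given the past and the local runs, $a_i^t$ has mean $pP_i^t\in[\rho,p]$. Convexity of $\|\cdot\|^2$ therefore gives

$$
[\![h^t]\!]^2\le(1-\rho)A_t^2+pB_t^2\overset{(a)}\le\Big(1-\frac{17\rho}{18}\Big)A_t^2+\frac{8\rho}9\delta^2,
$$

where (a) uses Lemma 2, $\rho\le p$ and $(A_t+4\delta)^2\le2A_t^2+32\delta^2$. Smoothness and (3) give $A_{t+1}\le[\![h^t]\!]+\frac{2\rho}{13}D_t$. Hence

$$
A_{t+1}^2\overset{(b)}\le\frac{[\![h^t]\!]^2}{1-\rho/2}+\frac{(2\rho D_t/13)^2}{\rho/2}
\overset{(c)}\le\Big(1-\frac{4\rho}9\Big)A_t^2+\frac\rho{21}D_t^2+\frac{16\rho}9\delta^2,\tag{9}
$$

where (b) is the Cauchy–Schwarz inequality, and (c) uses $1-\frac{17\rho}{18}\le(1-\frac\rho2)(1-\frac{4\rho}9)$ and $\rho\le1$.

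*Descent.* By (6), $\frac1M\sum_{i\in C^t}(\xi_i^t-\nu_i^t)=\frac1p(\bar z^{t+1}-\bar z^t)+\bar z^t$. Substituting this and (7) into the server step (5) gives

$$
d^t-\nabla f(y^t)=\bar h^t+\frac{\gamma\theta}M\sum_{i\in C^t}(b_i^t-e_i^t)+\bar\nu^{t+1}+\gamma\theta\bar z^t.
$$

By Jensen's inequality and uniform sampling, each of the first two terms has $[\![\cdot]\!]$-norm at most $A_t+B_t$. Lemmas 1 and 2 then give

$$
[\![d^t-\nabla f(y^t)]\!]^2\le(2A_t+2B_t+3\delta)^2\le\tfrac19(7A_t+13\delta)^2\overset{(d)}\le8A_t^2+60\delta^2,
$$

where (d) is Cauchy–Schwarz with $\frac{49}{72}+\frac{169}{540}<1$. Smoothness and $L/\alpha\le\frac17$ now yield

$$
\begin{aligned}
2\alpha\,\mathbb E[f(y^{t+1})-f(y^t)]&\le-2\,\mathbb E\langle\nabla f(y^t),d^t\rangle+\tfrac17D_t^2\\
&=[\![d^t-\nabla f(y^t)]\!]^2-G_t^2-\tfrac67D_t^2\\
&\le8A_t^2+60\delta^2-G_t^2-\tfrac67D_t^2.
\end{aligned}\tag{10}
$$

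*Summation.* Add $18/\rho$ times (9) to (10). The terms $8A_t^2$ and $\frac67D_t^2$ cancel, leaving

$$
G_t^2\le\Phi_t-\Phi_{t+1}+92\delta^2,\qquad \Phi_t=2\alpha\,\mathbb E[f(y^t)-f^*]+\frac{18}\rho A_t^2\ge0.
$$

By (3) and (7), $[\![\nabla f(w_0^t)]\!]^2\le(G_t+\delta/3)^2\le\frac{10}9(G_t^2+\delta^2)$. Averaging over $t<T$ and using $\Phi_0=2\alpha E+18H/\rho$ proves (8). □

## 3. Discussion of Optimization Error

### 3.1. Comparison of the Bounds

Absorbing $\alpha$ and the initial dual error into the first term, as [1] does between its Eqs. (47) and (48), turns (8) into

$$
\mathcal O\Big(\frac ET+\frac{M\sigma^2}{NS}\Big).
$$

If the counters are capped at $N/M$, as in the experiments of [1], then the printed threshold $\alpha>\frac L2+\frac{13L}{2\beta}$ suffices whenever $\alpha\eta\le1$ and $\beta/p\le\theta\le(1+\beta/p)^{-1}$.

Table 1 compares the explicit bounds. For $\beta\le1$, both terms of (8) are smaller. Neither $1/T$ term is free of $N/M$, because both arguments require $\alpha\ge13L/(2p)$.

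| | Coefficient of $1/T$ | Coefficient of $\sigma^2/S$ |
|---|---|---|
| [1, Eq. (47)] | $(36\alpha E+144H/\rho)/\beta$ | $\frac{90}\beta+\frac{45M}{2N}+\frac{225}4$ |
| Theorem 1 | $3\alpha E+20H/\rho$ | $104\max\{\frac{M^2}{N^2},\frac1N\}$ |

Table 1. Explicit bounds when $R_i^t\ge R_i^0=1$ and $\rho=p\theta(1+\beta)$.

Our proof dispenses with four parts of the argument in [1]:

- the stationary analysis of the silence table;
- the nested estimates $A.1$–$E.1$;
- the random, time-dependent Lyapunov weights;
- the second estimate that recovers the gradient norm.

The sequences $\nu$ and $z$ serve only to control the variance term. When $\sigma=0$ they vanish, $y^t=w_0^t$, and Lemma 1 is not needed.

### 3.2. Why the Printed Statement Needs Amendment

This subsection is not used in the proof of Theorem 1. All examples are one-dimensional and $2$-smooth, with $\sigma=0$, $K=1$ (so $\theta=\alpha\eta$) and $\lambda_i^0=0$. The counter starts at $1$ and equals the number of rounds since the last participation, capped at $N/M$.

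**Proposition 1.** *Fix any $\alpha,\beta>0$ and $\gamma\in[0,1]$.*

1. *The term $H$ cannot be deleted from (8).*
2. *If $P_i^t$ is too large, the iterates can diverge.*
3. *If $P_i^t$ is too small, then $\sum_t\mathbb E\|\nabla f(w_0^t)\|^2$ can be infinite, so no $\mathcal O(1/T)$ bound holds.*

*Proof.* Write $x=w_0^t$.

(1) Take $N=2$, $M=1$, $f_\pm(x)=\frac12(x\pm1)^2$ and $w_0^0=0$. Then $E=0$, but $|\nabla f(w_0^1)|=\theta(\gamma+\frac{1+\beta}2)/\alpha>0$.

(2) Take $N=M=1$, $f(x)=x^2/2$, $w_0^0=1$ and $P=(1+\beta)\theta\ge4$. The update of $(x,\lambda)$ is linear, with positive off-diagonal entries and trace $2-P-(P+\gamma\theta)/\alpha<-2$. A diagonal scaling makes its matrix symmetric. So $w_0^t$ is a combination, with positive coefficients, of the $t$-th powers of two distinct real eigenvalues. The dominant one is below $-1$.

(3) Take $N=2$, $M=1$, $w_0^0=1$ and $f_\pm(x)=\frac12(\mu\pm1)x^2$ with $0<\mu\le1$, so that $f(x)=\mu x^2/2$. In a round $t\ge1$, let $\varepsilon,\varepsilon'\in\{\pm1\}$ be the current and previous active clients. The active client has $P_\varepsilon^t=2\theta c$, where

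$$
c=c_0-c_1\varepsilon\varepsilon',\qquad c_0=\tfrac{2+3\beta}4,\qquad c_1=\tfrac\beta4.
$$

Write $\lambda_\pm^t=m\pm q$, $X=(x,m,q)$, $v=x-q$ and $u=\mu x-m+\varepsilon v$. By (5), the increments over one round are

$$
\Delta m=\theta cu,\qquad \Delta q=\theta c\varepsilon u,\qquad \Delta x=-\big(m+\theta(c+\gamma)u\big)/\alpha.
$$

For $n=m-\theta c_1\varepsilon'v$, it follows that

$$
\Delta n=\theta c(\mu x-m)+\theta\varepsilon\big((c_0-c_1)v+c_1m/\alpha\big)+O(\theta^2|X|).
$$

Put $\kappa=(c_0-c_1)^2/c_0>0$. Let $\simeq$ denote equality up to an error of at most

$$
C\mu\theta|X|^2+C_\mu\big(\theta|m||X|+\theta^2|X|^2\big),
$$

where $C$ depends only on $\alpha,\beta$, and $C_\mu$ may also depend on $\mu$. Averaging over $\varepsilon$ gives

$$
\begin{aligned}
\mathbb E_\varepsilon\Delta\Big(\frac{n^2}{c_0\theta}\Big)&\simeq2\mu xm-2m^2+\kappa\theta v^2,&
\mathbb E_\varepsilon\Delta(\alpha\mu x^2)&\simeq-2\mu xm+\frac\mu\alpha m^2,\\
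\mathbb E_\varepsilon\Delta(-3\alpha xn)&\simeq3m^2,&
\mathbb E_\varepsilon\Delta\Big(\frac{2\kappa\,qn}{c_0\mu}\Big)&\simeq2\kappa\theta qx.
\end{aligned}
$$

Let $V$ be the sum of the four quantities in parentheses. The right-hand sides add up to at least $m^2+\kappa\theta(x^2+q^2)$. By Young's inequality, this dominates the errors if we first fix $\mu$ small and then take any sufficiently small $\theta$.

Thus $\mathbb EV$ is nondecreasing for $t\ge1$. At $t=1$ it equals $\alpha\mu+O_\mu(\theta)>0$. Since $|V|$ is bounded by a constant multiple of $|X|^2$, the quantity $\mathbb E|X|^2$ does not tend to zero.

Suppose now that $\sum_t\mathbb E|\nabla f(w_0^t)|^2<\infty$. Then $\mathbb Ex^2\to0$. Convexity in (5) gives

$$
\mathbb E(\lambda_\pm^{t+1})^2\le\Big(1-\frac\theta2\Big)\mathbb E(\lambda_\pm^t)^2+4\,\mathbb Ex^2,
$$

so $\mathbb E|X|^2\to0$, a contradiction. □

Part 3 shows that the printed threshold cannot replace the one assumed inside the proof in [1], even for arbitrarily small learning rates. We do not claim that the range (2) is the largest possible.
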